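# The Exact Worst-Case Rate of Federated Training with Adaptive Proximal Control and Low-Rank Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSALT gives every client and adapter module its own proximal strength and pulls local updates toward a rank-truncated server momentum. The known nonconvex guarantee for its idealized form degrades exponentially in the control intensity $m$, the product of the step size, the number of local steps, and the largest strength. It also contains anchor terms that can exceed the quantity being bounded. We prove a bound that has no anchor terms, does not depend on ranks or dimensions, and is linear in $m$ up to one logarithm. A matching lower bound shows that every term, including the logarithm, is necessary for the class of controllers covered by the earlier theorem. The result holds whenever the anchor gain is below one, and this threshold is sharp. The main tool is a matrix potential that dominates the uphill work of the momentum and cannot increase under singular value truncation. We also show that FedSALT's own controller can drive a smooth convex loss to infinity at every step size.

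## 1 Introduction

Proximal penalties and server momentum are two standard responses to client drift (Li et al., 2020; Kim et al., 2024). FedSALT (Anonymous, 2026) combines them for federated low-rank adaptation (LoRA). A feedback controller chooses a strength for each client and module, and the penalty is centered at a truncated singular value decomposition (SVD) of the momentum.

Both features obstruct the usual analysis. Changing strengths reweight the clients and rescale each module's step in every round. Truncation makes the momentum a nonlinear and discontinuous function of past updates. Analyses of fixed reweighting (Wang et al., 2020) and of uncompressed lookahead with a common strength (Kim et al., 2024) do not cover this combination.

Theorem 1 of Anonymous (2026) is, to our knowledge, the only guarantee that does. It treats the anchor as an error whose size depends on the run, and its constants are exponential in the control intensity. It leaves open which of these costs belong to the method and which belong to the proof.

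We answer this question under the same assumptions on losses and noise, with the following contributions.

- We introduce a potential that controls truncated momentum without error feedback, bounded gradients, or a spectral gap (Proposition 1).
- We eliminate the anchor terms and reduce the exponential dependence to a nearly linear one (Theorem 1).
- We match the whole bound from below, up to factors depending only on the momentum parameter and the anchor gain (Theorem 2).
- We show that the gain threshold is exact, and that the reweighting error occurs under FedSALT's own controller (Theorem 3).

## 2 Problem Formulation and Observations

There are $n$ clients with weights $p_i>0$ summing to one. Put $\chi=\sum_ip_i^2$ and $F=\sum_ip_iF_i$. A model $W=(W_l)_l$ is a finite list of matrices, one per module. All norms and inner products are Frobenius.

Idealized FedSALT starts from a fixed $W^0$ and $M^{-1}=0$. In round $t$, client $i$ sets $U_i^{t,0}=0$ and takes $K$ steps

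$$U_{i,l}^{t,k+1}=U_{i,l}^{t,k}-\eta\big[\nabla_lF_i(W^t+U_i^{t,k})+\xi_{i,l}^{t,k}+\mu_{i,l}^t(U_{i,l}^{t,k}-Z_l^t)\big].\tag{1}$$

The server forms $D^t=\sum_ip_iU_i^{t,K}$ and $W^{t+1}=W^t+D^t$. The momentum and the anchor are

$$M_l^t=\Pi_{r_M}\big(\rho M_l^{t-1}+(1-\rho)D_l^t\big),\qquad Z_l^t=\beta\,\Pi_r(M_l^{t-1}).\tag{2}$$

Here $0\le\rho<1$, $\beta\ge0$, and $1\le r\le r_M$. The map $\Pi_r$ keeps the $r$ leading terms of an SVD, with ties broken measurably. We call the points $W^t+U_i^{t,k}$ with $k<K$ the *queries* of round $t$.

FedSALT's *deployed controller* sets $\mu^0_{i,l}=0$ and, for some $\gamma\in[0,1)$,

$$\mu_{i,l}^{t+1}=\gamma\mu_{i,l}^t+(1-\gamma)\mu_{\max}(1-\tilde s_{i,l}^t).\tag{3}$$

The score $\tilde s_{i,l}^t$ is one if $M_l^{t-1}=0$. Otherwise it is the fraction of $\|U_{i,l}^{t,K}\|^2$ in the leading $r$-dimensional left singular space of $M_l^{t-1}$, multiplied by the indicator of $\langle U_{i,l}^{t,K},M_l^{t-1}\rangle>0$.

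We use the response functions of Anonymous (2026),

$$a_K(\mu)=\frac1K\sum_{k<K}(1-\eta\mu)^k,\qquad\kappa_k(\mu)=1-(1-\eta\mu)^k,$$

and write

$$\tau=\eta K,\qquad m=\tau\mu_{\max},\qquad a=a_K(\mu_{\max}),\qquad\theta=\beta\kappa_K(\mu_{\max}).$$

We call $m$ the *control intensity* and $\theta\le\beta$ the *anchor gain*. Let $\overline{\mathbb E}X=\frac1T\sum_{t<T}\mathbb EX^t$. The quantity to bound is $\mathcal G=\overline{\mathbb E}\|\nabla F(W)\|^2$.

### 2.1 Observations on the existing guarantee

Put $c_-=(1-\eta\mu_{\max})^{K-1}$. Under the assumptions of Section 4, and for $\tau L$ at most a small multiple of $c_-$, Anonymous (2026, Theorem 1) prove

$$\mathcal G\lesssim\frac{\Delta}{c_-\tau T}+\frac{L\eta\chi\sigma^2}{c_-}+\frac{\mathcal B_{\rm sel}+\mathcal E_{\rm anc}}{c_-^2}+\frac{\tau^2L^2}{c_-^2}\Big(\zeta^2+\mathcal A_{\rm path}+\frac{\sigma^2}K\Big).\tag{4}$$

Throughout, $\lesssim$ hides only a universal constant. The run-dependent terms $\mathcal B_{\rm sel}$, $\mathcal E_{\rm anc}$, and $\mathcal A_{\rm path}$ are defined in Appendix B.1.

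First, $1/c_-\ge e^{m/2}$. Together with the step-size restriction, this makes the first term of (4) at least of order $e^mL\Delta/T$.

Second, the anchor term can make (4) vacuous. Consider one noiseless client at strength $\mu_{\max}$ on a long linear stretch of a scalar loss with slope $g$. For $\theta<1$, the per-round contribution to $\mathcal E_{\rm anc}$ tends to $(a\theta g/(1-\theta))^2$. After division by $c_-^2\le a^2$, this is at least $g^2$ once $\theta\ge1/2$. Yet the anchor in this example points downhill.

## 3 Method

### 3.1 A potential for uphill work

The second observation suggests charging the anchor only when it points uphill. For vectors, the natural measure is $\sum_j(g_jx_j)_+$. It does not increase when coordinates of $x$ are dropped or when a positive multiple of $-g$ is added. We need a matrix version that works when the gradient and the momentum have different singular vectors. Define

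$$\hat X=\frac1{\sqrt2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\Phi(G,X)=\frac12\Big(\big\langle|\hat G|,|\hat X|\big\rangle+\langle G,X\rangle\Big),$$

where $|S|=(S^2)^{1/2}$ for symmetric $S$.

### 3.2 Turning ascent into a persistent gradient

For the lower bound we build modules on which reweighting, noise, or truncation raises the loss at a steady rate. We couple them to a strongly regularized module that descends no faster. The objective stays bounded below, while the slow module keeps a large gradient throughout the run.

## 4 Theoretical Analysis

Like the earlier theorem, our results concern the recursion (1)–(2). They do not cover SGD on the LoRA factors. Proofs are in Appendices B and C.

**Assumption 1 (Losses and noise).** *Every $F_i$ is $L$-smooth, and $F(W^0)-\inf F\le\Delta$. Given the history $\mathcal F_{t,k}$ before step $k$ of round $t$, the noise $\xi_i^{t,k}$ has mean zero and second moment at most $\sigma^2$. Given $\mathcal F_{t,0}$, different clients have independent round-$t$ noise.*

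**Assumption 2 (Admissible control).** *We have $K\ge2$ and $\eta\mu_{\max}<1$. The strengths $\mu_{i,l}^t\in[0,\mu_{\max}]$ are $\mathcal F_{t,0}$-measurable.*

The proof of (4) uses nothing else about the controller, and (3) is admissible. Let $\zeta^2$ be any upper bound on $\overline{\mathbb E}\sum_ip_i\|\nabla F_i(W)-\nabla F(W)\|^2$. This average is $\Omega_\parallel^2+\Omega_\perp^2$ in Anonymous (2026).

We begin with the properties of the potential.

**Proposition 1 (Truncation does not increase the potential).** *For matrices of a common size:*

1. *$\Phi(G,X)\ge\max\{0,\langle G,X\rangle\}$.*
2. *If $X=\sum_j\varsigma_jx_jy_j^\top$ is an SVD and $0\le c_j\le c$, then $\Phi(G,\sum_jc_j\varsigma_jx_jy_j^\top)\le c\,\Phi(G,X)$.*
3. *$|\Phi(G,X)-\Phi(G',X)|\le\|G-G'\|\|X\|$.*
4. *For $h>0$, $\Phi(G,X-hG+E+N)\le\Phi(G,X)+\|E\|^2/(4h)+\|G\|\|N\|$.*

The worst-case rate is

$$\boxed{\begin{aligned}\mathcal R={}&(1+m)\Big[\frac\Delta{\tau T}+L\eta\chi\sigma^2+\tau^2L^2\Big(\zeta^2+\frac{\sigma^2}K\Big)\Big]\\&+\frac{m^2}{1+m}\Big[\zeta^2+\frac{\beta^2\sigma^2}K\log\big(1+(1+m)\chi\big)\Big].\end{aligned}}$$

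**Theorem 1 (Closed nonconvex bound).** *Under Assumptions 1–2, suppose $\theta<1$ and $\tau L\le(1-\rho)(1-\theta)^2/100$. Then, for all ranks, dimensions, and $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(W^t)\|^2\le\frac{192}{(1-\rho)(1-\theta)^2}\,\mathcal R.$$

The first bracket in $\mathcal R$ is the usual local SGD bound. The second contains the costs of reweighting clients and of truncating a noisy momentum. For fixed $\beta<1$ and $\rho$, neither the prefactor nor the allowed $\tau L$ deteriorates with $m$. At the largest allowed step, the optimization term is $O((1+m)L\Delta/T)$, compared with $e^mL\Delta/T$ in (4). Corollary 1 in Appendix B.5 gives the tuned rate with linear speedup.

The earlier bound can also be improved with no restriction on the anchor.

**Proposition 2 (Arbitrary anchors).** *Under Assumptions 1–2, let each $Z^t$ be square-integrable and $\mathcal F_{t,0}$-measurable. If $\tau L\le1/32$, then (4) holds with $c_-$ replaced by $a$. Moreover, $a\ge\max\{c_-,1/(1+m)\}$.*

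We next match Theorem 1 at each parameter setting. The relevant range is $\mathcal R\le L\Delta$, since the initial point already satisfies $\|\nabla F(W^0)\|^2\le2L\Delta$.

**Theorem 2 (Matching lower bound).** *Let $n$ be even and $p_i=1/n$, and break SVD ties so that diagonal matrices stay diagonal. Fix any parameters and ranks with $K\ge2$, $\eta\mu_{\max}<1$, $\theta<1$, $\tau L\le1$, and $\mathcal R\le L\Delta$. There is an instance satisfying Assumptions 1–2, with strengths constant in time and $\sum_ip_i\|\nabla F_i-\nabla F\|^2\le\zeta^2$ everywhere, such that*

$$\mathcal G\gtrsim(1-\rho)^3(1-\theta)^2\,\mathcal R.$$

For fixed $\beta<1$ and $\rho$, the worst case over admissible controllers is therefore $\Theta(\mathcal R)$ wherever both theorems apply. Our last result concerns the gain threshold and the deployed rule.

**Theorem 3 (Two failure modes).** *Fix $K\ge2$, $0<\eta\mu_{\max}<1$, any $\beta,\rho,\gamma$, and $L,\Delta>0$. The following scalar instances satisfy Assumptions 1–2 with $\sigma=0$.*

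*(a) If $\theta\ge1$, there are a one-client problem and a constant strength for which $\lim_{T\to\infty}\mathcal G>0$, although $\mathcal R\to0$.*

*(b) For every $\zeta>0$, there is a weighted two-client problem with convex losses and dissimilarity $\zeta^2$ on which the deployed controller (3) gives $F(W^t)\to+\infty$. If $\beta m\le1$, then $\lim_tF'(W^t)^2$ can be made arbitrarily close to*

$$\frac{(1-a)^2}{4a}\zeta^2\ \ge\ \frac{m^2\zeta^2}{64(1+m)}.$$

In (b), the controller keeps damping the client that opposes the momentum, even after the iterate has passed the minimizer. The other client then carries the model uphill indefinitely.

## 5 Conclusion

We determined the worst-case stationarity error of idealized FedSALT over admissible controllers. Strong control costs a nearly linear factor, and the anchor adds a single noise term when its gain is bounded away from one. We have not determined the optimal powers of $1-\rho$ and $1-\theta$. For the particular rule (3), we showed only that the reweighting term is attained, when $\beta m\le1$.

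## Reproducibility Statement

The paper contains no experiments. Beyond standard linear algebra and probability, the only result used without proof is the Dubins–Savage inequality, stated in Appendix C.3.

## A Related Work

### A.1 Proximal and momentum-based federated optimization

At $\mu_{\max}=0$, Theorem 1 reduces to the known local SGD rate (Koloskova et al., 2020). Wang et al. (2020) show that unequal local progress reweights the objective and creates an error floor. Wang (2026) finds the exact fixed-point bias of a shared local rule for strongly convex problems and explicitly excludes client-dependent or changing rules. FedACG (Kim et al., 2024) obtains a local-SGD-type rate with a lookahead penalty, using one strength and an uncompressed momentum. Theorem 1 allows adaptive strengths and truncation together.

Other algorithms avoid any dependence on heterogeneity (Cheng et al., 2024). Our lower bounds are specific to (1)–(2).

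### A.2 Compressed momentum

Shen et al. (2026) analyze Lion with a low-rank momentum in an entrywise norm. Moayedikia (2026) bounds the buffer of a compressed-momentum method with error feedback. In (2), discarded components are never restored. The fact that greedy compression can turn centered noise into bias is known (Fatkhullin et al., 2023; He et al., 2024). We determine the size of this effect for (1)–(2).

### A.3 Algorithm-specific lower bounds

Drori and Shamir (2020) treat nonconvex SGD. Glasgow et al. (2022) and Patel et al. (2026) treat convex local SGD. Our instance for the term $\tau^2L^2\zeta^2$ is the familiar biased fixed point (Charles and Konečný, 2021). The terms that grow with $m$ come from the coupling of Section 3.2.

## B Proofs of the Theoretical Results

### B.1 Notation and response functions

Put $\delta=1-\theta$ and $\nu=\eta\chi\sigma^2$. A geometric sum gives $\kappa_K(\mu)=\tau\mu a_K(\mu)$, so $\theta=\beta ma$. We also have

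$$\frac1{1+m}\le a\le\frac2{1+m},\qquad\frac{ma}4\le1-a\le ma.\tag{5}$$

Three of these inequalities follow from $0\le1-ma=(1-\eta\mu_{\max})^K\le a\le1$. For the remaining one, concavity in $k$ gives $\kappa_k\ge(k/K)\kappa_K$, and $1-a=\frac1K\sum_{k<K}\kappa_k(\mu_{\max})$.

Gradients grow at most linearly, so all iterates are square-integrable. Dropping the round index, write

$$G_i=\nabla F_i(W),\qquad G=\nabla F(W),\qquad e_i^k=\nabla F_i(W+U_i^k)-G_i,\qquad s_{i,l}=1-\eta\mu_{i,l}.$$

Let $a_{i,l}=a_K(\mu_{i,l})$ and $\kappa_{i,l}=\kappa_K(\mu_{i,l})$, with $p$-weighted means $\bar a_l$ and $\bar\kappa_l$. Put $h_l=\tau\bar a_l\in[a\tau,\tau]$. As in Anonymous (2026), unrolling (1) gives

$$U_{i,l}^k=-\eta\sum_{j<k}s_{i,l}^{k-1-j}(G_{i,l}+e_{i,l}^j+\xi_{i,l}^j)+\kappa_k(\mu_{i,l})Z_l.\tag{6}$$

Hence

$$D_l=-h_lG_l+E_l+N_l+A_l,\qquad E_l=-\tau b_l+R_l,\qquad A_l=\bar\kappa_lZ_l,\tag{7}$$

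where

$$b_l=\sum_ip_i(a_{i,l}-\bar a_l)(G_{i,l}-G_l),\qquad(R_l,N_l)=-\eta\sum_{i}\sum_{k<K}p_is_{i,l}^{K-1-k}(e_{i,l}^k,\xi_{i,l}^k).$$

Given $\mathcal F_{t,0}$, the noise terms are centered and mutually orthogonal. Thus $\mathbb E[N\mid\mathcal F_{t,0}]=0$ and $\mathbb E\|N\|^2\le\tau\nu$.

We measure each module in the scale of its own step size:

$$\mathcal P=\overline{\mathbb E}\sum_lh_l\|G_l\|^2,\qquad\mathcal E=\overline{\mathbb E}\sum_l\frac{\|E_l\|^2}{h_l},\qquad\mathcal N=\overline{\mathbb E}\sum_l\frac{\|N_l\|^2}{h_l},$$

$$\mathcal S=\overline{\mathbb E}\sum_l\frac{\|b_l\|^2}{\bar a_l},\qquad\mathcal D=\frac{\overline{\mathbb E}\|D\|^2}\tau,\qquad\mathcal Z=\frac1{\tau^2}\overline{\mathbb E}\sum_{i,l}p_i\kappa_{i,l}^2\|Z_l\|^2.$$

Note that $\mathcal P\ge a\tau\mathcal G$. The terms in (4) are $\mathcal E_{\rm anc}=\tau^{-2}\overline{\mathbb E}\|A\|^2$,

$$\mathcal B_{\rm sel}=\overline{\mathbb E}\sum_l\Big(\sum_ip_i(a_{i,l}-\bar a_l)^2\Big)\Big(\sum_ip_i\|G_{i,l}-G_l\|^2\Big),$$

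and $\mathcal A_{\rm path}$, which is $\mathcal Z$ with $\kappa_{i,l}^2$ replaced by $\frac1K\sum_{k<K}\kappa_k(\mu_{i,l})^2$. The inequality $\kappa_k\ge(k/K)\kappa_K$ gives $\mathcal Z\le8\mathcal A_{\rm path}$.

Finally, summing the smoothness inequality over rounds and inserting (7) gives

$$\mathcal P\le\frac\Delta T+\overline{\mathbb E}\langle G,E+A\rangle+\frac{\tau L}2\mathcal D.\tag{8}$$

### B.2 Proof roadmap

**Upper bounds.** Lemma 1 bounds the local errors. Lemma 2 uses Proposition 1 to bound the anchor's uphill work, and it charges the motion of the iterates to downhill work. Theorem 1 combines both lemmas with (8). Proposition 2 needs only Lemma 1.

**Lower bounds.** Lemma 3 converts steady ascent into a lower bound on $\mathcal G$. Lemmas 4–6 supply the sources of ascent for Theorem 2. Theorem 3 is proved directly.

### B.3 Proof of Proposition 1

The map $X\mapsto\hat X$ is a linear isometry. Splitting symmetric matrices into positive and negative parts gives

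$$\Phi=\langle\hat G_+,\hat X_+\rangle+\langle\hat G_-,\hat X_-\rangle,\qquad\Phi-\langle G,X\rangle=\langle\hat G_+,\hat X_-\rangle+\langle\hat G_-,\hat X_+\rangle.$$

Positive semidefinite matrices have nonnegative inner products, which proves part 1.

The matrices $\widehat{x_jy_j^\top}$ are supported on mutually orthogonal planes. Therefore $\Phi(G,\sum_jt_jx_jy_j^\top)=\sum_jt_j\Phi(G,x_jy_j^\top)$ for all $t_j\ge0$. Each summand is nonnegative, which proves part 2.

Let symmetric matrices $S,S'$ have orthonormal eigenpairs $(\lambda_j,z_j)$ and $(\lambda'_k,z'_k)$. The argument of Araki and Yamagami (1981) gives

$$\big\||S|-|S'|\big\|^2=\sum_{j,k}(|\lambda_j|-|\lambda'_k|)^2\langle z_j,z'_k\rangle^2\le\|S-S'\|^2.$$

Consequently,

$$\Phi(G,X+Y)\le\Phi(G,X)+\tfrac12\big(\|G\|\|Y\|+\langle G,Y\rangle\big).\tag{9}$$

Part 3 follows because $\Phi$ is symmetric in its arguments. For part 4, apply (9) with $Y=E-hG$ and use

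$$\|E\|^2=\|Y+hG\|^2\ge2h\big(\|G\|\|Y\|+\langle G,Y\rangle\big).$$

Then apply (9) again with $Y=N$. □

### B.4 Proof of Theorem 1

Define the uphill and downhill work of the anchor by

$$\mathcal U=\overline{\mathbb E}\sum_l\langle G_l,A_l\rangle_+,\qquad\mathcal V=\overline{\mathbb E}\sum_l\big(-\langle G_l,A_l\rangle\big)_+,$$

and put $\mathcal Q=\mathcal P+2\mathcal V$. Since $\overline{\mathbb E}\langle G,E\rangle\le(\mathcal P+\mathcal E)/2$, inequality (8) gives

$$\mathcal Q\le2\Delta/T+\tau L\mathcal D+\mathcal E+2\mathcal U.$$

Set

$$\epsilon=\frac{\tau L}{(1-\rho)\delta^2}\le\frac1{100},\qquad\mathcal D'=\delta\mathcal D,\qquad\mathcal E'=\frac{\mathcal E}\delta.$$

Insert the bound on $\mathcal U$ from Lemma 2. The coefficient of $\mathcal E$ becomes $1+\theta/(2\delta)\le1/\delta$. The coefficient of $\mathcal D$ becomes $\tau L\big(1+\frac{2\theta}{\delta(1-\rho)}\big)\le2\epsilon\delta$. Also $\frac{2\theta}\delta\sqrt{\mathcal P\mathcal N}\le\mathcal Q/2+2\theta^2\mathcal N/\delta^2$. Therefore

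$$\mathcal Q\le4\Delta/T+4\epsilon\mathcal D'+2\mathcal E'+4\theta^2\mathcal N/\delta^2.\tag{10}$$

Lemma 1, the bound $\tau\mathcal Z\le\mathcal D$ from Lemma 2, and $48\tau^2L^2/\delta^2\le\epsilon/2$ give

$$\mathcal E'\le\mathcal E_0+\frac\epsilon2(\mathcal Q+\mathcal D'),\qquad\mathcal E_0=\frac{2\tau\mathcal S+48\tau^3L^2(\zeta^2+\sigma^2/K)}\delta.\tag{11}$$

Lemma 2 also gives $\mathcal D'\le6\mathcal Q+6\nu+10\mathcal E'$. With (11), this implies

$$\mathcal D'\le7\mathcal Q+7\nu+11\mathcal E_0.$$

Substitute (11) and then this inequality into (10):

$$(1-36\epsilon)\mathcal Q\le4\Delta/T+35\epsilon\nu+(2+55\epsilon)\mathcal E_0+4\theta^2\mathcal N/\delta^2.$$

Thus $\mathcal Q\le7\Delta/T+55\epsilon\nu+4\mathcal E_0+7\theta^2\mathcal N/\delta^2$. Divide by $a\tau$ and use the bounds on $\mathcal S$ and $\mathcal N$ in Lemma 1:

$$\begin{aligned}\mathcal G\le{}&\frac{7\Delta}{a\tau T}+\frac{55L\eta\chi\sigma^2}{a(1-\rho)\delta^2}+\frac{192\tau^2L^2}{a\delta}\Big(\zeta^2+\frac{\sigma^2}K\Big)\\&+\frac{8(1-a)^2\zeta^2}{a\delta}+\frac{14\theta^2\sigma^2}{a\delta^2K}\log\Big(1+\frac\chi a\Big).\end{aligned}$$

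By (5), we have $1/a\le1+m$, $(1-a)^2/a\le m^2/(1+m)$, and $\theta^2/a\le2\beta^2m^2/(1+m)$. The theorem follows. □

### B.5 Consequences and proofs

**Corollary 1 (Tuned rate).** *Fix $\beta<1$ and $\rho$, and suppose the dissimilarity is at most $\zeta^2$ everywhere. Put*

$$\Gamma^2=(L^2+\mu_{\max}^2)\zeta^2+(L^2+\chi\beta^2\mu_{\max}^2)\sigma^2/K.$$

*There is a step size for which every admissible controller satisfies*

$$\mathcal G=O_{\beta,\rho}\bigg(\sqrt{\frac{L\Delta\chi\sigma^2}{KT}}+\Big(\frac{\Gamma\Delta}T\Big)^{2/3}+\frac{(L+\mu_{\max})\Delta}T\bigg).$$

*Proof.* For $m\le1$, we have $\mathcal R\le2[\Delta/(\tau T)+\tau L\chi\sigma^2/K+\tau^2\Gamma^2]$. Apply Theorem 1 with

$$\tau=\min\bigg\{\frac{(1-\rho)(1-\beta)^2}{100L},\ \frac1{\mu_{\max}},\ \sqrt{\frac{K\Delta}{L\chi\sigma^2T}},\ \Big(\frac\Delta{\Gamma^2T}\Big)^{1/3}\bigg\}.\qquad\square$$

*Proof of Proposition 2.* Let $\mathcal A=\overline{\mathbb E}\sum_l\|A_l\|^2/h_l\le\tau\mathcal E_{\rm anc}/a$. Equation (7) gives $\mathcal D\le4(\mathcal P+\mathcal E+\mathcal A+\nu)$. By (8) and Young's inequality,

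$$\mathcal P/2\le\Delta/T+\mathcal E+\mathcal A+2\tau L(\mathcal P+\mathcal E+\mathcal A+\nu).$$

After inserting Lemma 1, the coefficient of $\mathcal P$ on the right is below $1/8$. Hence

$$\mathcal P\lesssim\Delta/T+\tau L\nu+\tau\mathcal S+\mathcal A+\tau^3L^2(\zeta^2+\sigma^2/K+\mathcal Z).$$

Divide by $a\tau$ and use $\mathcal S\le\mathcal B_{\rm sel}/a$ and $\mathcal Z\le8\mathcal A_{\rm path}$. The lower bounds on $a$ follow from its definition and (5). □

### B.6 Proof of Theorem 2

It suffices to attain the largest of the six terms of $\mathcal R$. Each term is at most $L\Delta$. Lemma 3 reduces attaining a term $\mathcal T$ to constructing a pump, defined in Appendix C.3, of power

$$v\gtrsim(1-\rho)^3\delta\,a\tau\mathcal T.$$

By (5), Lemmas 4–6 provide such pumps for $m^2\zeta^2/(1+m)$ and for the three terms containing $\sigma^2$. Lemma 3 with the zero pump attains $(1+m)\Delta/(\tau T)$.

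The remaining term satisfies

$$(1+m)\tau^2L^2\zeta^2\le2\tau^2L^2\zeta^2+4m^2\zeta^2/(1+m),$$

as one sees by separating $m\le1$ from $m>1$. So it remains to attain $\tau^2L^2\zeta^2$.

Use one scalar module, zero strengths, no noise, and $W^0=0$. Half of the clients have $F_i'(x)=\min\{\zeta,(\zeta+Lx)_+\}$. The others have $F_i'(x)=-a_K(L)\zeta$. The dissimilarity is at most $\zeta^2$. The two groups return $\mp\tau a_K(L)\zeta$, so the origin is a fixed point.

Applying (5) with $L$ in place of $\mu_{\max}$ gives

$$F'(0)=\tfrac12(1-a_K(L))\zeta\in[\tau L\zeta/16,\ \tau L\zeta/2].$$

The initial gap is $F'(0)^2/L\le\Delta$. □

### B.7 Proof of Theorem 3

**(a)** Choose $\mu\le\mu_{\max}$ with $\beta\kappa_K(\mu)=1$. Start at zero on the loss with derivative $\min\{0,Lx/2-\varepsilon\}$, whose gap is $\varepsilon^2/L$.

By (6), local displacements are nonnegative, $D^0>0$, and $D^t\ge M^{t-1}$. Thus $M^t$ is positive and nondecreasing, and the run enters the flat region. From then on, $D^t$ equals a constant $d>0$. The queries are $W^t+\beta\kappa_k(\mu)d$, and these are distinct modulo $d$ for $0\le k<K$.

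Choose such a round $t_1$ with $W^{t_1}$ beyond all earlier queries. Let $\varphi$ be smooth, with $\varphi'=1$ near zero and with support so small that each translate below covers just one query. Add to the loss

$$\varepsilon'\sum_{t\ge t_1}\big[\varphi(x-W^t)-(1-\eta\mu)\varphi(x-W^t-\beta\kappa_1(\mu)d)\big].$$

For small $\varepsilon$ and then small $\varepsilon'>0$, the new loss is $L$-smooth with gap at most $\Delta$. In each round $t\ge t_1$, the first local iterate shifts by $-\eta\varepsilon'$. The gradient there is $-(1-\eta\mu)\varepsilon'$, so the second step cancels the shift exactly. The sequence $W^t$ is unchanged, and $F'(W^t)=\varepsilon'$ for all $t\ge t_1$.

**(b)** Take weights $(1-p,p)$ with $\beta mp<1$. Put

$$z=\zeta\sqrt{p(1-p)},\qquad c_1=\frac z{1-p},\qquad c_2=\frac zp,\qquad g_*=\frac{(1-a)z}{1-p+pa}.$$

Fix $g\in(0,g_*)$, so that $g<c_1$. Let $\alpha_0=1$ and $\alpha_t=a_K((1-\gamma^{t-1})\mu_{\max})$ for $t\ge1$. Since $\alpha_t\downarrow a$, there are $t_0$ and $c>0$ with

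$$(1-\alpha_t)z-(1-p+p\alpha_t)g\ge c\qquad\text{for }t\ge t_0.$$

Let $X=t_0\tau(c_1+1)$ and $W^0=0$. Define

$$F'(x)=\min\{g,-\varepsilon+L(x-X)_+\},\qquad F_1'=F'-c_1,\qquad F_2'=F'+c_2.$$

The losses are convex and $L$-smooth, with dissimilarity $\zeta^2$. Choose $\varepsilon\in(0,1)$ so small that the gap $\varepsilon X+\varepsilon^2/(2L)$ is at most $\Delta$ and $\varepsilon+\beta m(z+\varepsilon)<c_2$.

We show by induction that $\mu_1^t=0$, $a_K(\mu_2^t)=\alpha_t$, and $D^t,M^t\in(0,\tau(z+\varepsilon)]$. Given the two strengths and $0\le M^{t-1}\le\tau(z+\varepsilon)$, equation (6) yields, for $1\le k\le K$,

$$0<U_1^{t,k}\le\tau(c_1+\varepsilon),\qquad U_2^{t,k}\le\eta\sum_{j<k}s_2^j\,\big[\varepsilon-c_2+\beta m(z+\varepsilon)\big]<0.$$

Hence $D^t\le\tau(z+\varepsilon)$. The scores are $(1,1)$ at $t=0$ and $(1,0)$ afterwards, which gives the claimed strengths in the next round. If $F'\le f$ at all queries of the round, then (6) also gives

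$$D^t\ge\tau\big[(1-\alpha_t)z-(1-p+p\alpha_t)f\big].$$

For $t<t_0$, all queries are at most $X$, so we may take $f=-\varepsilon$ and obtain $D^t>0$. For $t\ge t_0$, taking $f=g$ gives $D^t\ge\tau c$. This completes the induction.

It follows that $W^t\to\infty$, that $F'(W^t)=g$ eventually, and that $F(W^t)\to\infty$. When $\beta m\le1$, the choice $p=1/(1+a)$ gives $g_*^2=(1-a)^2\zeta^2/(4a)$. The stated inequality follows from (5). □

## C Supporting Lemmas and Auxiliary Results

### C.1 Local errors

**Lemma 1 (Weighted error bounds).** *For $\tau L\le1/2$ and any anchors as in Proposition 2,*

$$\mathcal S\le\min\{\mathcal B_{\rm sel}/a,\ (1-a)^2\zeta^2\},\qquad\mathcal N\le2\eta\sigma^2\log(1+\chi/a),$$

$$\mathcal E\le2\tau\mathcal S+48\tau^2L^2\big[\mathcal P+\tau(\zeta^2+\sigma^2/K+\mathcal Z)\big].$$

*Proof.* **Reweighting.** Cauchy–Schwarz bounds $\|b_l\|^2$ by the corresponding summand of $\mathcal B_{\rm sel}$, and $\bar a_l\ge a$. Averaging $(1-a_{i,l})(a_{i,l}-a)\ge0$, as in Bhatia and Davis (2000), gives the second bound through

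$$\frac{\sum_ip_i(a_{i,l}-\bar a_l)^2}{\bar a_l}\le1+a-\bar a_l-\frac a{\bar a_l}\le(1-\sqrt a)^2\le(1-a)^2.$$

**Noise.** For $1\le j\le K$, we have both $h_l\ge\eta aK$ and $h_l\ge\eta p_ij\,s_{i,l}^{j-1}$. Thus $h_l\ge\frac\eta2s_{i,l}^{2(j-1)}(aK+p_ij)$. Conditional orthogonality gives

$$\mathcal N=\eta^2\,\overline{\mathbb E}\sum_{i,j,l}\frac{p_i^2s_{i,l}^{2(j-1)}\|\xi_{i,l}^{K-j}\|^2}{h_l}\le2\eta\sigma^2\sum_ip_i\sum_{j=1}^K\frac{p_i}{aK+p_ij}.$$

The inner sum is at most $\log(1+p_i/a)$. Jensen's inequality finishes this estimate.

**Drift.** The weights $\eta p_is_{i,l}^{K-1-k}$ in $R_l$ sum to $h_l$. Cauchy–Schwarz and smoothness give

$$\sum_l\frac{\|R_l\|^2}{h_l}\le\eta\sum_{i,k}p_i\|e_i^k\|^2\le\eta L^2\sum_{i,k}p_i\|U_i^k\|^2.$$

Let $u_i^2=\max_{k<K}\mathbb E\|U_i^k\|^2$. Minkowski's inequality in (6) yields

$$u_i\le\tau\Big(\mathbb E\sum_la_{i,l}^2\|G_{i,l}\|^2\Big)^{1/2}+\tau Lu_i+\frac{\tau\sigma}{\sqrt K}+\Big(\mathbb E\sum_l\kappa_{i,l}^2\|Z_l\|^2\Big)^{1/2}.$$

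Absorb $\tau Lu_i$ and square. Then $u_i^2$ is at most $12$ times the sum of the squares of the other three terms. Since $a_{i,l}^2\|G_{i,l}\|^2\le2a_{i,l}\|G_l\|^2+2\|G_{i,l}-G_l\|^2$, we obtain

$$\overline{\mathbb E}\sum_l\|R_l\|^2/h_l\le24\tau^2L^2\big[\mathcal P+\tau(\zeta^2+\sigma^2/K+\mathcal Z)\big].$$

Finally, $\|E_l\|^2\le2\tau^2\|b_l\|^2+2\|R_l\|^2$. □

### C.2 Work of the anchor

**Lemma 2 (Uphill work and motion).** *For the anchor (2) with $\theta<1$, we have $\tau\mathcal Z\le\mathcal D$ and*

$$\mathcal U\le\frac\theta\delta\Big(\frac{\mathcal E}4+\sqrt{\mathcal P\mathcal N}+\frac{\tau L}{1-\rho}\mathcal D\Big),\qquad\delta\mathcal D\le6\mathcal Q+6\nu+\frac{10\mathcal E}\delta.$$

*Proof.* Truncation does not increase norms, so $\|M^t\|^2\le\rho\|M^{t-1}\|^2+(1-\rho)\|D^t\|^2$. Summing gives

$$\sum_{t<T}\|M^{t-1}\|^2\le\sum_{t<T}\|M^t\|^2\le\sum_{t<T}\|D^t\|^2.\tag{12}$$

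Since $\beta\kappa_{i,l}\le\theta$, it follows that $\tau\mathcal Z\le\theta^2\mathcal D$ and $\overline{\mathbb E}\|A\|^2\le\theta^2\tau\mathcal D$.

**Uphill work.** Let $\Phi^t=\sum_l\Phi(G_l^t,M_l^{t-1})$. Parts 1 and 2 of Proposition 1 give $\mathcal U\le\theta\,\overline{\mathbb E}\Phi$.

The matrix $\rho M_l^{t-1}+(1-\rho)A_l^t$ arises from $M_l^{t-1}$ by multiplying its singular values by numbers in $[0,1-(1-\rho)\delta]$. By (7), $M_l^t$ is a truncation of the sum of this matrix and $(1-\rho)(-h_lG_l+E_l+N_l)$. Parts 2 and 4 therefore give

$$\Phi(G_l^t,M_l^t)\le\big(1-(1-\rho)\delta\big)\Phi(G_l^t,M_l^{t-1})+(1-\rho)\Big(\frac{\|E_l\|^2}{4h_l}+\|G_l\|\|N_l\|\Big).$$

Part 3 and smoothness give $\Phi^{t+1}\le\sum_l\Phi(G_l^t,M_l^t)+L\|D^t\|\|M^t\|$. Average over $t$, using $\Phi^0=0\le\Phi^T$, (12), and Cauchy–Schwarz:

$$(1-\rho)\delta\,\overline{\mathbb E}\Phi\le(1-\rho)\big(\mathcal E/4+\sqrt{\mathcal P\mathcal N}\big)+\tau L\mathcal D.$$

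This proves the bound on $\mathcal U$.

**Motion.** Put $Y=D-A$. Then $\overline{\mathbb E}\|Y\|^2\le3\tau(\mathcal P+\mathcal E+\nu)$. Since $A$ is $\mathcal F_{t,0}$-measurable and $h_l\le\tau$, we also have $\overline{\mathbb E}\langle A,Y\rangle\le\tau\mathcal V+\tau\sqrt{\mathcal D\mathcal E}$. Expanding $\|A+Y\|^2$ gives

$$(1-\theta^2)\mathcal D\le2\mathcal V+2\sqrt{\mathcal D\mathcal E}+3(\mathcal P+\mathcal E+\nu).$$

Now use $1-\theta^2\ge\delta$ and $2\sqrt{\mathcal D\mathcal E}\le\delta\mathcal D/2+2\mathcal E/\delta$. □

### C.3 From ascent to a lower bound

The hypotheses of Theorem 2 hold from here on. Terms of $\mathcal R$ that vanish need no construction. The noise below depends on the history, as Assumption 1 permits.

A *pump of power $v\ge0$* is a run from $W^0=0$ with constant strengths, noise as in Assumption 1, and losses $\ell+\psi_i$ that need not be bounded below, such that:

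- $\ell$ is linear and $\|\nabla\ell\|^2\le L\Delta/4$;
- the $\psi_i$ are $L/2$-smooth, have dissimilarity at most $\zeta^2$, and satisfy $|\sum_ip_i\psi_i|\le\Delta/8$;
- with probability at least $1/100$, every query in every round $t$ satisfies $\ell\ge v(t+1)-\Delta/8$.

Zero losses form a pump of power zero.

**Lemma 3 (Slow descent).** *Every pump of power $v$ yields an instance of the kind required in Theorem 2 with*

$$\mathcal G\ge\frac{g^2}{100},\qquad g^2=\min\Big\{\frac{L\Delta}4,\ \frac\delta{a\tau}\Big(v+\frac\Delta{8T}\Big)\Big\}.$$

*Proof.* Add a noiseless scalar module $y$, starting at zero, on which every client has strength $\mu_{\max}$. Let $\Psi(z)=z$ for $z\ge-\Delta/4$. Let $\Psi'$ vanish below $-5\Delta/4$ and interpolate linearly in between. Set

$$F_i(x,y)=\Psi(\ell(x)-gy)+\psi_i(x).$$

The function $\Psi'$ is $1/\Delta$-Lipschitz, and $\inf\Psi=-3\Delta/4$. Thus the $F_i$ are $L$-smooth, the gap is at most $\Delta$, and the dissimilarity is unchanged. Use the noise sequence generated by the pump.

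First consider the run with $\Psi$ replaced by the identity. The $y$-module obeys $D^t=a\tau g+\theta M^{t-1}$. By induction, its momentum and local displacements lie in $[0,a\tau g/\delta]$. Its queries in round $t<T$ therefore satisfy $gy\le v(t+1)+\Delta/8$.

On the pump's good event, $\ell-gy\ge-\Delta/4$ at all these queries. The two runs then coincide, and $\|\nabla F(W^t)\|\ge g$ for all $t<T$. □

We use the following inequality of Dubins and Savage (1965). If $X_t$ is a martingale with $X_0=0$ and conditional increment variances $V_t$, then for $b,c>0$,

$$\Pr\Big(\exists t:\ X_t\ge b+c\sum_{s\le t}V_s\Big)\le\frac1{1+bc}.$$

Suppose $S_0=0$ and the increments of $S_t$ have conditional mean at least $2v$ and conditional variance at most $V$. Applying the inequality to the negative of the martingale part, with $c=v/V$, gives

$$\Pr(S_t\ge vt-b\text{ for all }t)\ge\frac{vb}{V+vb}.\tag{13}$$

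### C.4 Three sources of ascent

**Lemma 4 (Reweighting).** *There is a pump of power $\tau(1-a)^2\zeta^2/1024$.*

*Proof.* Let $q=(1-a)\zeta/32$ and $\ell(x)=qx$, with no noise. Half of the clients have $\psi_i=-\zeta x$ and strength zero. The others have $\psi_i=\zeta x$ and strength $\mu_{\max}$.

By induction, the momentum is nonnegative and $D^t\ge\frac\tau2[(1-a)\zeta-2q]\ge\tau q$. Local displacements are at least $-\tau(q+\zeta)$. Hence the queries of round $t$ satisfy $\ell\ge\tau q^2(t+1)-2\tau q\zeta$.

The condition $\mathcal R\le L\Delta$ gives $q\le\sqrt{L\Delta}/32$ and $\tau L\zeta\le\sqrt{L\Delta}$. Thus $2\tau q\zeta\le\Delta/16$. □

**Lemma 5 (Noise).** *For each $\lambda^2\in\{\eta\sigma^2/(nL),\ \eta^2K\sigma^2\}$, there is a pump of power $\tau L^2\lambda^2/(4\cdot10^6)$.*

*Proof.* The condition $\mathcal R\le L\Delta$ gives $L\lambda^2\le\Delta$ and $\eta\sigma^2/n\le\Delta$.

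Let $\omega$ equal $-8$ within distance $1/54$ of the integers, equal $1$ at distance at least $1/27$, and interpolate linearly. It is $486$-Lipschitz and has mean $1/2$. Put $q=L\lambda/1000$. Give every client strength zero and the loss $f$ with $f(0)=0$ and $f'(x)=q\,\omega(x/\lambda)$. With $\ell(x)=qx/2$, the function $f-\ell$ is $L/2$-smooth and is bounded in absolute value by $q\lambda\le\Delta/1000$.

**First value of $\lambda$.** At each step, a client moves by $n\lambda$ with probability $8\eta q/(n\lambda)\le1$ and otherwise stays put. Local and averaged iterates remain in $\lambda\mathbb Z$, where $f'=-8q$. Each move is therefore an unbiased gradient step, with variance at most $8\eta qn\lambda\le\eta^2\sigma^2$. Given the past, $D^t$ has mean $8\tau q$ and variance at most $\tau\eta\sigma^2/n\le\tau\Delta$.

**Second value of $\lambda$.** After each exact gradient step, a client tosses a coin with success probability $1/K$, stopping at its first success in the round. On success, it rounds its iterate without bias to one of the two neighboring points of $\lambda\mathbb Z$. The variance per step is at most $\lambda^2/(4K)\le\eta^2\sigma^2$.

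Gradient steps move a client by at most $8\tau q<\lambda/54$ per round. So all queries after the rounding have gradient $-8q$, while the others have gradient at most $q$. The expected fraction of queries after the rounding is

$$\frac1K\sum_{k<K}\big[1-(1-1/K)^k\big]=(1-1/K)^K\ge\frac14.$$

Given the past, $D^t$ therefore has mean at least $\tau q$. Each client moves by at most $2\lambda$, so the variance of $D^t$ is at most $4\lambda^2/n\le4\tau\Delta$.

**Conclusion.** In both cases, apply (13) to $\ell(W^t)$ with $v=\tau q^2/4$, $V=4v\Delta$, and $b=\Delta/16$. The good event has probability at least $1/65$. Local motion lowers $\ell$ by at most $q\lambda$, and $v\le q\lambda$. On that event, all queries satisfy

$$\ell\ge v(t+1)-\Delta/16-2q\lambda\ge v(t+1)-\Delta/8.\qquad\square$$

**Lemma 6 (Truncation).** *There is a pump of power $v\gtrsim(1-\rho)^3\delta\,a\tau\mathcal T$, where*

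$$\mathcal T=\frac{\beta^2m^2\sigma^2}{(1+m)K}\log\Big(1+\frac{1+m}n\Big).$$

*Proof.* The noise will be traceless, with a few large positive entries and many small negative ones. Truncation keeps the positive entries and so increases the trace.

**Windows.** Index local steps backwards by $j=K-k\in\{1,\dots,K\}$. We choose disjoint windows of indices, each with a length $w$ and a strength.

- If $na>1/2$, use one window containing all steps, with strength zero.
- If $na\le1/2$, use the window $\{w<j\le2w\}$ with strength $1/(2\eta w)$ for every power of two $2w\in[naK,K]$.

In the second case, $2w\ge2$ because $aK\ge1$. The strength is admissible because $2\eta w\mu_{\max}\ge nam\ge n(1-a)\ge1$. In both cases, the window's factor $s=1-\eta\mu$ satisfies $s^{j-1}\ge1/e$ on the window.

Create one module $l$ for each pair of a client and a window. That client, the *owner*, uses the window's strength. All other clients use $\mu_{\max}$. Then $\theta_l:=\beta\bar\kappa_l\in[\theta/2,\theta]$.

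In the first case, $h_l\le\tau/n+a\tau\le3a\tau$. In the second, $h_l\le2\eta w/n+a\tau\le4\eta w/n$, and there are at least $\lfloor\log_2(1/(na))\rfloor$ windows. Either way,

$$\sum_l\frac{\eta w_l}{n^2h_l}\ge\frac18\log\Big(1+\frac1{na}\Big).\tag{14}$$

**Losses.** Let $J=\lceil16/((1-\rho)\delta)\rceil$. Each module has size $Jr\times Jr$. Split the identity as $I=I_1+\dots+I_J$ into diagonal projections of rank $r$. For $c_0\in(0,1]$, put

$$u_l^2=\frac{c_0w_l\eta^2\sigma^2}{9n^2r},\qquad B_l=\frac{(1-\rho)u_l}8,\qquad q_l=\frac{\theta_lB_l}{Jh_l},\qquad v_l=Jrh_lq_l^2.$$

Take $\psi_i=0$, $\ell(W)=\sum_lq_l\operatorname{tr}W_l$, and $v=\sum_lv_l$. For $c_0=1$, equations (14) and (5) give

$$v\gtrsim\frac{(1-\rho)^2}J\,\theta^2\eta\sigma^2\log\Big(1+\frac1{na}\Big)\gtrsim(1-\rho)^3\delta\,a\tau\mathcal T.$$

If necessary, reduce $c_0$ until $v=a\tau L\Delta/200$. The required lower bound on $v$ survives because $\mathcal T\le L\Delta$. Since $a\tau\le h_l\le\tau$, we then have

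$$\|\nabla\ell\|^2\le L\Delta/200,\qquad v\le\tau\|\nabla\ell\|^2\le\Delta/200.\tag{15}$$

**Noise.** During the window, the owner tosses coins with success probability $1/w_l$ until the first success. On success at index $j$, it draws $b$ uniformly from $\{1,\dots,J\}$ and receives

$$-\eta\xi=s^{-(j-1)}nu_l(I_b-I/J)$$

on module $l$. All other noise is zero. The noise is centered, and $\eta\xi$ has conditional second moment at most $e^2n^2u_l^2r/w_l\le\eta^2\sigma^2$. Because the windows are disjoint, Assumption 1 is respected.

Let $\iota_l^t$ indicate a success in round $t$. These indicators are independent and have mean at least $1/2$. By (7),

$$D_l^t=-h_lq_lI+\iota_l^tu_l(I_b-I/J)+\theta_l\Pi_r(M_l^{t-1}).\tag{16}$$

**Ascent.** All matrices stay diagonal. Since $h_lq_l+u_l/J\le2u_l/J\le\delta B_l$, induction in (16) shows that all entries of $D_l^t$ and $M_l^t$ are at least $-B_l$.

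When $\iota_l^t=1$, the momentum before truncation has $r$ entries that are at least $(1-\rho)u_l-B_l=7B_l$. Its $r$ entries of largest magnitude are then positive and at least $7B_l$. In every round, therefore,

$$\operatorname{tr}\Pi_r(M_l^t)\ge rB_l(8\iota_l^t-1).$$

Since $q_l\theta_lrB_l=v_l$, equation (16) gives

$$\ell(D^0)=-v,\qquad\ell(D^{t+1})\ge\sum_lv_l(8\iota_l^t-2).$$

The last sum has mean at least $2v$ and variance at most $16v^2$. By (13) with $b=16v$, with probability at least $1/2$ we have $\ell(W^t)\ge(t-18)v$ for all $t$.

Because the noise is traceless and $\theta\le2\theta_l$, equation (6) gives $\ell(U_i^{t,k})\ge-\tau\|\nabla\ell\|^2-2v$. By (15), on the good event every query of round $t$ satisfies

$$\ell\ge v(t+1)-22\Delta/200\ge v(t+1)-\Delta/8.\qquad\square$$
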